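# Directed Routing With Constant Congestion $c$ Has No $n^{2/(5c+2)-\varepsilon}$-Approximation Unless NP = ZPP

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of routing as many source-target pairs as possible in an $n$-node directed graph with at most $c$ paths per edge. For all fixed $c\ge1$ and $\varepsilon>0$, we show that it has no polynomial time $n^{1/(\lfloor 5c/2\rfloor+1)-\varepsilon}$-approximation unless NP = ZPP, even when the algorithm is compared with the edge-disjoint optimum. The same bound holds unconditionally for the integrality gap of the multicommodity flow relaxation. The earlier bounds for general $c$ were $n^{\Omega(1/c)}$ for hardness and $n^{1/(3c+O(1))}$ for the gap. Our instances are acyclic and have a unique path for each pair. For such instances with $m$ edges we give an $O(m^{1/(2c+1)})$-approximation, whose exponent matches the hardness bound when $c=1$.

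**Keywords:** hardness of approximation, directed graphs, multicommodity flow, congestion, integrality gap.

## 1 Introduction

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ edges, and let $(s_1,t_1),\dots,(s_k,t_k)$ be pairs of distinct nodes. A *routing* selects some of the pairs and one $s_i$-$t_i$ path for each selected pair. Its *congestion* is the largest number of its paths that share an edge. The problem of *Directed Routing With Congestion $c$* asks for a routing of congestion at most $c$ with as many pairs as possible. We denote the optimum by $\mathrm{OPT}_c$. In the related *All-or-Nothing Flow Problem* edges have capacity $c$, and each selected pair must send one unit of flow but may split it over several paths.

Fractional multicommodity flow is the standard relaxation for both cut problems and routing problems, and a basic question is how much it loses in directed graphs. For cuts, Hajiaghayi and Räcke [HR06] bounded the loss for Sparsest Cut by $O(\sqrt n)$, and Bodwin and Samborska [BS26] recently obtained $n^{1/3+o(1)}$. Chuzhoy and Khanna [CK09] showed that the loss can be $\tilde\Omega(n^{1/7})$. This paper concerns routing. For $c=1$ the problem is NP-hard to approximate within $n^{1/2-\varepsilon}$ [GKR+03], but that reduction breaks down if two paths may share an edge or if flow may be split. For fixed $c$, randomized rounding gives an $O(n^{1/c})$-approximation (see [RT87, BS00]). To our knowledge, the best lower bounds for general $c$ are those of Chuzhoy, Guruswami, Khanna, and Talwar [CGKT07]. They give an integrality gap of $n^{1/(3c+O(1))}$ and a hardness factor of $n^{\Omega(1/c)}$, with an unspecified constant in the exponent. Their results, unlike ours, also allow $c$ to grow with $n$.

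We improve the exponent of the gap to $1/(\lfloor 5c/2\rfloor+1)-\varepsilon$, and we prove hardness with the same exponent, assuming NP $\ne$ ZPP. For congestion two we obtain the slightly larger factor $n^{1/5.84}$. Our instances are *rigid*: the graph is acyclic, and each pair is joined by exactly one path. The bounds therefore also hold for All-or-Nothing Flow, where $c=1$ gives $n^{1/3-\varepsilon}$. A short rounding argument shows that exponent $1/(2c+1)$, in terms of $m$, is achievable on rigid instances. This determines the exponent for rigid instances when $c=1$. For $c\ge2$ we do not determine it.

Several ingredients come from earlier work. We make paths unique with labels in convex position, as in [CE06, CGKT07], and we merge paths at random, as in [CGKT07]. Turning the $(c+1)$-cliques of an Independent Set instance into capacity constraints follows the reduction of Chekuri and Khanna [CK04] for packing programs. There are two new ingredients. The first is a gadget in which two bundles of about $c/2$ paths cross in a planar grid. The second is a random order-preserving wiring that combines copies of the gadget at little extra cost.

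## 2 The reduction

We write $[z]=\{1,\dots,z\}$ and order tuples lexicographically. With $\mathcal P_i$ denoting the set of $s_i$-$t_i$ paths, the flow relaxation is

$$\begin{array}{lll}\text{maximize}&\sum_i\sum_{P\in\mathcal P_i}f_P\\ \text{subject to}&\sum_{P\in\mathcal P_i}f_P\le1&\forall i\\ &\sum_i\sum_{P\in\mathcal P_i:\,e\in P}f_P\le1&\forall e\in E\\ &f_P\ge0.\end{array}\tag{LP 1}$$

Its value $F$ satisfies $\mathrm{OPT}_c\le cF$. Our main result is the following.

**Theorem 1** *Fix an integer $c\ge1$ and $\varepsilon>0$, and let $\lambda=\lfloor5c/2\rfloor+1$. Both of the following hold for rigid instances with $m=O(n)$.*

*(a) Unless NP = ZPP, no polynomial time algorithm, given an instance and a number $\Theta$, distinguishes $\mathrm{OPT}_1\ge n^{1/\lambda-\varepsilon}\,\Theta$ from $\mathrm{OPT}_c<\Theta$.*

*(b) There are arbitrarily large instances with $F\ge n^{1/\lambda-\varepsilon}\,\mathrm{OPT}_c$.*

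*For $c=2$, the exponent $1/\lambda-\varepsilon$ can be replaced by $1/5.84$.*

The exponent arises as follows. For a gap of $N$, a typical path must take part in about $N^c$ different meetings of $c+1$ paths, since otherwise random selection works too well. With convex labels, $\ell$ meetings per path cost $\ell^3$ nodes, which leads to $N^{3c}$. If the paths run in only two directions, a planar grid keeps them unique at quadratic cost. We therefore let a bundle of about $c/2$ paths run along a row of a grid, where it crosses $N^{c/2}$ bundles running along columns. The bundles have to be re-formed only $N^{c/2}$ times, and only this step needs labels. The cost is $(N^{c/2})^3(N^{c/2})^2=N^{5c/2}$. The final wiring adds one more factor of $N$.

We begin with the labels. A *frame of depth $\ell$* is a set $\Phi\subseteq[M]^{c+1}$ with two properties.

- If two distinct points of $\Phi$ agree in a coordinate, then one of them is strictly smaller than the other in every remaining coordinate.
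- Each value occurs at most $\ell$ times in each coordinate, and $|\Phi|\ge4\gamma M\ell$, where $\gamma:=1/\big(4((c+1)^2+1)^2\big)$.

For $c=2$, sets with the first property are known as *2-comparable* sets. Gowers and Long [GL21] proved that for arbitrarily large $z$ there is a 2-comparable subset of $[z]^3$ with at least $z^{1.546}$ elements.

**Lemma 2** *For fixed $c$ and any $\ell_0$, a frame of depth at least $\ell_0$ with $\ell_0^3$ points can be constructed in time polynomial in $\ell_0$. Suppose that $c=2$ and that, for some fixed $z\ge2$ and $\tau>1$, there is a 2-comparable subset of $[z]^3$ of size $z^\tau$. Then $\ell_0^{\tau/(\tau-1)+o(1)}$ points suffice.*

**Proof.** Let $\ell=\ell_0$. For $(s,y)\in[\ell]\times[\ell]^2$ and $i\in[c+1]$, define the $i$-th label of $(s,y)$ as $y-s\cdot(i,i^2)$. All labels lie in a square of $M=((c+1)^2+1)^2\ell^2$ integer points. Sort this square by $\psi_i(y):=y_2-2iy_1$, breaking ties arbitrarily. The $i$-th coordinate of the frame point associated with $(s,y)$ is the position of its $i$-th label in this order.

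Suppose that distinct $(s,y)$ and $(s',y')$ have the same $j$-th label. Then $y'-y=(s'-s)(j,j^2)$, and we may assume $s'>s$. For $i\ne j$, passing from $(s,y)$ to $(s',y')$ increases the $\psi_i$-value of the $i$-th label by
$$(s'-s)\big(j^2-i^2-2i(j-i)\big)=(s'-s)(j-i)^2>0.$$
This proves the first property, and shows that the $\ell^3$ points are distinct. In each coordinate, a label occurs at most once for each $s$. This gives the second property.

Now let $\Phi_0\subseteq[z]^3$ be 2-comparable, with $s=z^\tau$ elements. Let $\Phi_1$ and $\Phi_2$ be obtained from it by the two cyclic shifts of the coordinates. Consider the words of $3sq$ triples whose first, second and last thirds contain each element of $\Phi_0$, $\Phi_1$ and $\Phi_2$, respectively, exactly $q$ times. Read each word as a triple of strings over $[z]$, and call the resulting set $\Phi$. If two words agree in one string, then the first position at which they differ orders their other two strings in the same way. Hence $\Phi$ has the first property.

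Permuting positions within each third acts transitively on $\Phi$. Thus all strings that occur in a given coordinate occur equally often. By cyclic symmetry their number $M$ is the same in all three coordinates. Replacing each string by its rank gives a frame of depth $|\Phi|/M$. We have $|\Phi|=s^{3sq(1-o(1))}$ and $M\le z^{3sq}$, so the depth is at least $|\Phi|^{1-1/\tau-o(1)}$. Increasing $q$ by one multiplies $|\Phi|$ by at most a constant. The least $q$ that gives depth at least $\ell_0$ therefore proves the claim. ∎

A *gadget of width $N$* is an acyclic graph with designated paths $P(i,v,x)$, called *lanes*, each with its own start and end node. Here $i\in[c+1]$ is the *role* of the lane, $v\in[D]$ for some integer $D$, and $x\in[N]$. The $N$ lanes with the same $(i,v)$ form a *track*. We require two properties.

- **(G1)** Every edge lies on at most one lane of each role.
- **(G2)** A path from the start of $P(i,v,x)$ to the end of $P(i,v',x)$ exists only if $v'\ge v$. If $v'=v$, the lane is the only such path.

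The gadget is *blocking* if it also has the following property.

- **(G3)** Every set of lanes that misses at most $\gamma D$ of the $(c+1)D$ tracks contains $c+1$ lanes with a common edge.

**Lemma 3** *Given a frame $\Phi$ of depth $\ell\ge N^{\lfloor c/2\rfloor}\log^2N$, one can sample in polynomial time a gadget of width $N$ that is blocking with probability $1-o(1)$ as $N\to\infty$. It has $O(|\Phi|\,N^{2\lceil c/2\rceil})$ nodes, bounded degree, and $D=\Omega(\ell)$.*

**Proof.** Let $a=\lfloor c/2\rfloor+1$ and $b=\lceil c/2\rceil$, so that $a+b=c+1$ and $a\ge b$. The first $a$ roles are *row roles*, and the others are *column roles*. Put $w=N^{b-1}$ and $D=Mw$, and identify $[D]$ with $[M]\times[w]$. Two coordinates determine a point of $\Phi$. Hence $M^2\ge|\Phi|\ge4\gamma M\ell$, and $D=\Omega(\ell)$.

For each $p\in\Phi$ create a grid whose rows and columns are both indexed by $[w]\times[3N]$. Each cell of the grid is a directed edge. Its head is joined to the tail of the next cell in its row and to the tail of the next cell in its column. For every role $i$ and every $u\in[w]$, choose a shift $\sigma(p,i,u)\in[2N]$ uniformly and independently.

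The lane $P(i,(y,u),x)$ visits the grids of the points $p$ with $p_i=y$, in increasing order. In the grid of $p$ it traverses the entire row with index $(u,x+\sigma(p,i,u))$ if $i$ is a row role, and the entire column with this index otherwise. Private paths of two edges, called *connectors*, link its start node, these rows or columns, and its end node. A connector between two grids increases the coordinate sum of the frame point, so the graph is acyclic. Property (G1) and the bounds on size and degree follow from the construction.

For (G2), consider a path from the start of $P(i,(y,u),x)$ to the end of $P(i,(y',u'),x)$. A connector of role $i$ between two grids preserves the coordinate $p_i$, and a connector of any other role increases it. Hence $y'\ge y$. If $y'=y$, then all connectors on the path have role $i$. Inside a grid, neither the row index nor the column index can decrease, and the map $(u,x)\mapsto(u,x+\sigma(p,i,u))$ is strictly increasing. The indices $(u,x)$ of successive connectors therefore do not decrease, and $u'\ge u$. If also $u'=u$, all connectors belong to the same lane. The path then enters and leaves each grid in that lane's row or column, and must stay in it.

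For (G3), it suffices to consider sets with at most one lane per track. There are at most $(N+1)^{(c+1)D}$ such sets. Fix one that misses at most $\gamma D$ tracks. Call $(p,u)\in\Phi\times[w]$ *complete* if, for every role $i$, the set has a lane in the track $(i,(p_i,u))$. Each missed track makes at most $\ell$ pairs incomplete, so at most $\gamma D\ell\le|\Phi|w/4$ pairs are incomplete. Thus at least half of the points $p$ belong to at least $w/2$ complete pairs.

Fix such a point $p$. For a complete pair $(p,u)$, each chosen lane with a row role lands in any prescribed row $(u,j)$, $N<j\le2N$, with probability $1/(2N)$. So all $a$ of them share a row with probability at least $N(2N)^{-a}$. These events are independent for different $u$. The grid therefore has a row with $a$ chosen lanes with probability at least
$$1-\exp\big(-\tfrac w2N(2N)^{-a}\big)=\Omega(N^{b-a}).$$
Independently, and by the same calculation, it has a column with $b$ chosen lanes with probability $\Omega(1)$. The cell at which such a row and column cross lies on $c+1$ chosen lanes.

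Different grids are independent, so the probability that no such cell exists is at most
$$\exp\big(-\Omega(|\Phi|N^{b-a})\big)\le\exp\big(-\Omega(D\log^2N)\big).$$
A union bound over the sets of lanes proves the lemma. ∎

One gadget does not give a large gap, since all lanes of one role are edge-disjoint. We now wire many copies together so that any large set of pairs occupies nearly all tracks of some copy.

Let $\kappa$ be a constant for which Lemmas 2 and 3 give gadgets with at most $N^{\kappa+o(1)}$ nodes. Fix positive integers $d$ and $t$ with $d\mid t$, and put
$$g=\lceil(\kappa+1)t\rceil,\qquad\eta=\frac{\gamma}{8(c+1)(g+1)}.$$
From now on, asymptotic notation treats all of these as constants. The input to the reduction is an undirected graph $H$ on $[h]$, with $h$ sufficiently large. Its independence number is denoted by $\alpha(H)$.

Sample a gadget of width $N=h^t$, and put
$$r=h^{c+4},\qquad A=\lfloor D^{1/g}\rfloor,\qquad B=\lfloor\eta A\rfloor.$$
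Since $D\to\infty$ and $D\le h^g$, we have $A\le h$, $A=O(B)$ and $A^g=(1-o(1))D$. Identify the first $A^g$ elements of $[D]$ with $[A]^g$, preserving the order. Identify $[N]$ with $[h]^t$, and call its elements *classes*.

*Lines.* Let $R=N^{1/d}$. Assign distinct vectors $z_x\in[R]^d$ to the classes $x$, and let $e_x=(z_x,\|z_x\|^2)$. Define
$$Y=[rR]^d\times[rdR^2],\qquad Y'=[2rR]^d\times[2rdR^2],\qquad W=|Y|.$$
The $2^{d+1}rW$ elements of $[r]\times Y'$ are called *junctions*. For each class $x$ and each $y\in Y$ there is a *line* of class $x$, which passes through the junctions $(s,y+se_x)$ for $s=1,\dots,r$. Different lines through a junction have different classes. Each line carries $B^g$ source-target pairs, one for each *rank* $\rho\in[B]^g$.

*Types.* A *type* is a tuple $(j;q_1,\dots,q_{c+1})\in[t]\times[h]^{c+1}$. There are $T=th^{c+1}$ types, and each junction holds one copy of the gadget for each type. At each of its junctions, a line of class $x$ picks a uniformly random type. If $q_1,\dots,q_{c+1}$ form a $(c+1)$-clique of $H$ and $x_j=q_i$ for some $i$, the line *uses* that copy in role $i$. Otherwise it *bypasses* the junction.

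*Offsets.* At each of its junctions, a line also picks a uniformly random offset $\omega(\pi)\in\{0,\dots,A-B\}$ for every string $\pi$ over $[B]$ of length less than $g$. The offsets define a strictly increasing map $\mu:[B]^g\to[A]^g$ by
$$\mu(\rho)_j=\rho_j+\omega(\rho_1,\dots,\rho_{j-1}).$$
The same formula defines $\mu$ on prefixes of ranks. All choices of types and offsets are independent.

*Routes.* Consider the pair of rank $\rho$ on a line of class $x$. At a junction where the line uses a copy in role $i$, the pair is given the lane $P(i,\mu(\rho),x)$ of that copy. At a junction that the line bypasses, it is given a private edge. No lane is given to two pairs. Create a new source and a new target for the pair, and join the source, its $r$ pieces and the target in order by private edges, called *links*. The resulting path is the *route* of the pair.

The instance has $NWB^g$ pairs and bounded degree. Since $W=dr^{d+1}N^{1+2/d}$, its number of nodes satisfies
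$$n\le O(rWT)\cdot N^{\kappa+o(1)}\le N^{\kappa+1+2/d}\,h^{(c+4)(d+3)}.\tag{1}$$

**Lemma 4** *For every outcome of the random choices, the instance is rigid, $\mathrm{OPT}_1\ge\alpha(H)^t\,WB^g$, and $F\ge NWB^g/(c+1)$.*

**Proof.** The gadgets are acyclic and links between junctions increase $s$, so the graph is acyclic. Consider any path between the terminals of a pair of class $x$. It uses $r-1$ links between junctions, and the vectors $e_{x'}$ of their classes have average $e_x$. Since $\|\cdot\|^2$ is strictly convex, all these classes equal $x$. Thus all links on the path belong to the line of the pair. By (G2) and the monotonicity of the maps $\mu$, the ranks of successive links do not decrease. The first and last links have the same rank, so all links belong to the pair itself. By (G2) again, the path is its route.

If two routes share an edge, then by (G1) they use the same copy in different roles. Their classes therefore have, in some coordinate, values that are adjacent in $H$. Hence for an independent set $I$, the routes with classes in $I^t$ are edge-disjoint. Finally, each edge lies on at most $c+1$ routes, so sending flow $1/(c+1)$ along every route is feasible for LP 1. ∎

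It remains to bound $\mathrm{OPT}_c$ when $H$ has no large independent set. The maps $\mu$ must preserve order, so the tracks given to different pairs are strongly dependent. We handle this by revealing the maps one digit at a time, with a separate union bound for each digit.

**Lemma 5** *Suppose that the gadget is blocking and that $(\alpha(H)+1)^{ct}\le h$. Then with probability $1-o(1)$ we have $\mathrm{OPT}_c<h^{c+3}WB^g$.*

**Proof.** Let $S$ be a set of at least $h^{c+3}WB^g$ pairs. We first prepare $S$ in a way that does not depend on the chosen types and offsets.

View the pairs as the leaves of a forest. Its roots are the lines, and a vertex at depth $j$ consists of a line and a rank prefix of length $j$. Let $S_j$ be the set of ancestors of $S$ at depth $j$. By passing to a subset of $S$, we may assume that every vertex of $S_{j-1}$ has the same number $\nu_j\le B$ of children in $S_j$. To achieve this, process $j=g,\dots,1$ in turn. Round each number of children down to a power of two by discarding subtrees, and keep only the parents with the power that retains the most leaves. Each step loses a factor $O(\log h)$, so afterwards
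$$|S_0|\,\nu_1\cdots\nu_g=\Omega\big(h^{c+3}WB^g/\log^gh\big).\tag{2}$$

Define
$$\beta_0=\lceil T/\eta\rceil,\qquad\beta_j=\Big\lceil\frac{A}{\eta^2\nu_j}\Big\rceil\quad(1\le j\le g),\qquad U=\beta_0\beta_1\cdots\beta_g,\qquad Q=2thU.$$
For $j\ge1$ we have $\beta_j=O(B/\nu_j)$. Hence $Q=O(h^{c+2}B^g/(\nu_1\cdots\nu_g))$, and (2) gives $|S_0|\ge2^{d+2}WQ$. At each junction, divide the lines of $S_0$ passing through it into *packets* of exactly $Q$ lines, leaving fewer than $Q$ over. The total number of packets is at least
$$\frac{r|S_0|-2^{d+1}rWQ}{Q}\ge\frac{r|S_0|}{2Q}.$$

Next we assign a type to each packet. Call a value $q$ *popular* in coordinate $j$ if at least $U$ lines of the packet have a class $x$ with $x_j=q$. At most $thU$ lines have an unpopular coordinate. The remaining lines number at least $thU\ge h\ge(\alpha(H)+1)^{ct}$, and they have distinct classes. So some coordinate $j$ has at least $(\alpha(H)+1)^c\ge\binom{\alpha(H)+c}{c}$ popular values. By the Erdős–Szekeres bound for Ramsey numbers, these values contain a clique $q_1,\dots,q_{c+1}$. The type of the packet is $(j;q_1,\dots,q_{c+1})$.

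For each role $i$, select $U$ lines of the packet with $x_j=q_i$, and call them a *$g$-group*. For $j=g,\dots,1$, split each $j$-group into $\beta_j$ equal parts, called *$(j-1)$-groups*. A $0$-group then has $\beta_0$ lines. Make all choices of packets, their types and their groups by a fixed rule that depends only on $S_0$ and $\nu_1,\dots,\nu_g$. Different $j$-groups at the same junction are disjoint, and the total number of $j$-groups is at least
$$\frac{r|S_0|}{4th\,\beta_0\cdots\beta_j}=\Omega\Big(\frac{h^2|S_j|}{A^j}\Big).\tag{3}$$

We now turn to the random choices. A $j$-group *covers* a string $\pi\in[A]^j$ if one of its lines picks the type of the packet and has a prefix in $S_j$ that its map $\mu$ sends to $\pi$. Both choices refer to the junction of the group. Let $C_j$ be the fraction of $[A]^j$ that a $j$-group covers, averaged over all $j$-groups. Put $C_{-1}=1$. We claim that for $0\le j\le g$,
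$$\Pr[C_j<C_{j-1}-4\eta]\le\exp(-\Omega(h|S_j|)).\tag{4}$$

A $0$-group covers the empty string with probability at least $1-e^{-1/\eta}\ge1-\eta$, independently of the other $0$-groups. So for $j=0$ the claim follows from (3) and Hoeffding's inequality.

For $j\ge1$, condition on the types and on the offsets that determine the first $j-1$ digits. Fix a $j$-group and a string $\pi\in[A]^{j-1}$. Let $\theta$ be the fraction of its $\beta_j$ parts that cover $\pi$. Let $Z$ be the fraction of digits $v\in[A]$ for which the group covers $(\pi,v)$. At least $\theta\beta_j$ lines of the group have picked the type of the packet and have a prefix in $S_{j-1}$ mapped to $\pi$. Each of these prefixes has $\nu_j$ children in $S_j$ and its own unrevealed offset. For any $v$ with $B\le v\le A-B$, one of its children is mapped to $(\pi,v)$ with probability at least $\nu_j/A$. Therefore
$$\mathbb E[Z]\ge(1-2\eta)\big(1-e^{-\theta/\eta^2}\big)\ge\theta-3\eta.$$
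The last inequality is trivial for $\theta\le\eta$, and otherwise follows from $e^{-1/\eta}\le\eta$.

As the group and $\pi$ vary, the variables $Z\in[0,1]$ depend on disjoint sets of offsets, so they are independent. The average of the values $\theta$ is $C_{j-1}$, and the average of the values $Z$ is $C_j$. By (3) and $A\le h$, there are $\Omega(h|S_j|)$ of these variables. Hoeffding's inequality now gives (4).

The event in (4) depends on $S$ only through $S_j$ and $\nu_1,\dots,\nu_g$. For each $s\ge1$ there are $h^{O(s)}$ choices of these data with $|S_j|=s$. We take a union bound over $j$, $s$ and these choices. With probability $1-o(1)$, we obtain $C_g\ge1-4(g+1)\eta$ for all sets $S$ simultaneously.

In that case there is a packet whose $c+1$ $g$-groups leave a total of at most $4(c+1)(g+1)\eta A^g\le\gamma D/2$ strings uncovered. Consider the copy of the gadget that belongs to the junction and type of this packet. The lanes given to $S$ in this copy miss at most $\gamma D/2+(c+1)(D-A^g)\le\gamma D$ tracks. By (G3), some edge lies on $c+1$ routes of $S$. Since the instance is rigid, $S$ cannot be routed with congestion $c$. ∎

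**Proof of Theorem 1.** We use the theorem of Håstad [Hås99], as derandomized by Zuckerman [Zuc07]: for every fixed $\delta>0$, it is NP-hard to distinguish $h$-node graphs with $\alpha(H)\ge h^{1-\delta}$ from those with $\alpha(H)\le h^\delta$. Take $\delta=1/(2ct)$ and $\Theta=h^{c+3}WB^g$.

In the first case, Lemma 4 always gives $\mathrm{OPT}_1\ge(N/h^{c+4})\,\Theta$. In the second case $(\alpha(H)+1)^{ct}\le h$ for large $h$, so Lemmas 3 and 5 give $\mathrm{OPT}_c<\Theta$ with probability $1-o(1)$. Recall that $h=N^{1/t}$. If we choose first $d$ and then $t$ sufficiently large, (1) yields
$$N/h^{c+4}\ge n^{1/(\kappa+1)-\varepsilon}.$$
The reduction runs in polynomial time and has one-sided error. An algorithm as in (a), with $\kappa+1$ in place of $\lambda$, would thus give NP $\subseteq$ coRP, and hence NP = ZPP.

For (b), let $H$ be the complete graph. Lemmas 3, 4 and 5 give instances with $F/\mathrm{OPT}_c\ge N/((c+1)h^{c+3})\ge N/h^{c+4}$.

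It remains to compute $\kappa$. The first frame of Lemma 2 gives
$$\kappa=3\lfloor c/2\rfloor+2\lceil c/2\rceil=\lfloor5c/2\rfloor.$$
For $c=2$, the second frame gives $\kappa+1=4+1/(\tau-1)$. This is less than $5.84$ for $\tau\ge1.546$. ∎

## 3 The algorithm

We now show how much room is left on rigid instances.

**Theorem 6** *For every fixed $c\ge1$ there is a polynomial time algorithm that, given a rigid instance with $m$ edges, routes at least $F/(4m^{1/(2c+1)})$ pairs with congestion $c$. In particular, it is an $O(m^{1/(2c+1)})$-approximation on such instances.*

**Proof.** Let $P_i$ be the path of the $i$-th pair, and let $f_i$ be its flow in an optimal solution to LP 1. Two of these paths visit their common nodes in the same order, and by uniqueness they coincide between any two common nodes. Their common edges therefore form a subpath. Define $\Delta$ by $F\Delta=\sum f_if_j$, where the sum is over all ordered pairs $(i,j)$ such that $P_i$ and $P_j$ share an edge. Each edge carries flow at most one, so $F\Delta\le m$.

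Suppose first that $\Delta\le m^{c/(2c+1)}$. Select each pair independently with probability $pf_i$, where $p=\frac12m^{-1/(2c+1)}$. If $c+1$ paths share an edge, then their first common edge is also the first common edge of two of them. Summing over these two paths, and then over the other paths through that edge, shows that the expected number of such selected sets is at most $p^{c+1}F\Delta\le pF/2$. Delete one pair from each of these sets. What remains is a routing of congestion at most $c$ and expected size at least $pF/2$. As there are at most $k^{c+1}$ sets to consider, the method of conditional expectations makes this deterministic.

Now suppose that $\Delta>m^{c/(2c+1)}$. By averaging, some path $P=P_i$ shares edges with paths of total flow at least $\Delta$. Each of these paths meets $P$ in an interval. The greedy algorithm for intervals finds edge-disjoint intervals together with equally many edges that hit all intervals. Each edge carries flow at most one, so it finds at least $\Delta$ intervals.

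We claim that the corresponding paths are edge-disjoint. Otherwise two of them, together with $P$, are three paths that pairwise share an edge but have no edge in common. Choose one shared edge for each two of them. These three edges are linearly ordered by reachability. The path that contains the first and the last can then be rerouted through the middle one, which it does not contain. This contradicts uniqueness. We have thus routed at least $\Delta\ge\Delta^2F/m\ge F/m^{1/(2c+1)}$ pairs. ∎

On rigid instances the exponent of the integrality gap, in terms of $m$, is therefore exactly $1/3$ for $c=1$, and lies between $1/5.84$ and $1/5$ for $c=2$. The lower bound $1/(4+1/(\tau-1))$ tends to $1/5$ as $\tau\to2$. Any improvement of the exponent $1/5$ would thus show that 2-comparable subsets of $[z]^3$ have at most $z^{2-\Omega(1)}$ elements, which [GL21] leaves open.
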